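\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{game}{Game}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{\Large \bf The Trade-Off Between Control Authority and Safe Set Size\\ in Resilient Driftless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buci\'c, Ornik, and Topcu model loss of control authority by partitioning the inputs of a system into $m$ classes and letting an adversary select the available class at every step. We ask how large a safe set the best partition needs for the dynamics $x(t+1)=x(t)+u(t)$ on $\ZZ^n$, with $N$ inputs of max-norm at most $B$. We prove that if some partition into $jm$ classes can keep the state bounded at all, then some partition into $m$ classes can keep it forever within radius $m^{1/j}$ times a polynomial in $n$ and $B$. The exponent $1/j$ is best possible. Conversely, if $N=sm$ for an integer $s\geq 2$, every partition needs radius at least $m^{1/(s-1)}/(48n)$. Consequently, for every symmetric set of nonzero inputs, and every box whose radius $k$ lies between a fixed polynomial in $nB$ and $N$, the largest feasible number of classes is $\Theta(N\log k/\log N)$. We apply the results to a vehicle that loses an unknown set of actuators and to coding. In particular, with $r$ redundant bits per $n$-bit codeword, $1\leq 2^r-1\leq n$, the optimal bound on the coordinatewise running digital sum is $2^{n/(2^r-1)}$ up to factors polynomial in $n$.
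\end{abstract}

\section{Introduction}

A system may have to remain near its nominal state while another party makes most of its decisions. This occurs in several settings:
\begin{enumerate}[(a)]
\item \textit{Failed or captured actuators.} The actuators that still obey the controller must compensate for whatever the others do \cite{BOT,BO}.
\item \textit{Line coding.} The user selects a message, and the encoder can limit the accumulated charge only through its choice among the codewords for that message \cite{CL,IP}.
\item \textit{Online balancing.} Vectors arrive in an adversarial order, and their sum must be kept small by irrevocable choices \cite{Spe,Bar}.
\end{enumerate}

In each setting the designer has two resources: the number of inputs from which the controller can still choose, and the size of the region in which the state may move. We study the rate at which one can be exchanged for the other.

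We work in the model of Buci\'c, Ornik, and Topcu \cite{BOT}. A driftless system on $\ZZ^n$ has $N$ inputs of max-norm at most $B$. The designer partitions them into $m$ classes, and at each time an adversary names the class from which the input must be taken. The state must stay in the box of radius $k$ forever. Our main results are the following.
\begin{enumerate}[(i)]
\item For any input set, if the state can be kept bounded with $jm$ classes, then radius $\mathrm{poly}(n,B)\,m^{1/j}$ is achievable with $m$ classes (Theorem~\ref{suff}). The exponent cannot be lowered for any $j$ (Proposition~\ref{tight}).
\item For any input set with $N=sm$, where $s\geq2$ is an integer, the radius is at least $m^{1/(s-1)}/(48n)$ (Corollary~\ref{count}). For $s$ a power of two, the inputs $\{-1,1\}^n$ attain this exponent (Theorem~\ref{cube}).
\item For any symmetric set of nonzero inputs and $\mathrm{poly}(n,B)\leq k\leq N$, the largest feasible $m$ is $N\log k/\log N$ up to absolute constants (Theorem~\ref{law}). In this range the geometry of the inputs affects only the constant.
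\end{enumerate}

The closest earlier work is \cite{BOT}. It shows that a safe design requires a set $\hat S$ of safe states, each having at least $m$ inputs that lead back into $\hat S$, and that $m\ln(m|\hat S|)$ such inputs suffice. The sufficient condition never applies if the average class has fewer than $\ln m$ inputs. We will see that the necessary condition can underestimate the radius exponentially. When each class is a pair $\{u,-u\}$, the problem is the balancing game of Spencer \cite{Spe}. B\'ar\'any \cite{Bar} showed that, for pairwise nonparallel vectors, the convex hull of a bounded invariant set contains a translate of the zonotope that they generate. This accounts for the linear growth in $m$ in the cases $j=1$ and $s=2$ above. Recent refinements for pairs appear in \cite{BL,Greedy}. Much smaller bounds hold if the adversary's moves are known in advance \cite{BG}, or if the adversary is oblivious and the horizon is finite \cite{KRR}. We are not aware of earlier results that determine the gain from larger classes against an adaptive adversary over an infinite horizon.

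Section~\ref{problem} states the problem, and Section~\ref{games} reduces it to a game of finite length. Section~\ref{necessary} proves the lower bound by counting faces in a random projection of an invariant set. Section~\ref{policy} constructs a control policy, which Section~\ref{design} combines with a random design to obtain the upper bound. Section~\ref{examples} treats a damaged vehicle and a communication channel.

\textbf{Notation.} We write $\NN=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. The convex hull of $X$ is $\conv X$, and $\log$ has base $2$. The constants $C,C_0,C_1,\ldots$ and those implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute; $C$ may differ between statements.

\section{Problem Statement}
\label{problem}

Let $\cU\subseteq\ZZ^n$ have $N$ elements, each of max-norm at most $B\in\NN$. The dynamics are
\begin{equation}
\label{dyn}
x(t+1)=x(t)+u(t),\qquad x(0)=0.
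\end{equation}
A \emph{design} is a partition of $\cU$ into \emph{classes} $U(1),\ldots,U(m)$. At time $t$ the adversary, knowing the past, announces $d(t)\in[m]$. The controller then chooses $u(t)\in U(d(t))$. The design is \emph{safe in $S$} if some control policy guarantees $x(t)\in S$ for all $t$. Deciding whether a safe design exists is the free partition control problem of \cite{BOT}. We study its quantitative form for the boxes $S_k=\{x\in\ZZ^n\mid\|x\|_\infty\leq k\}$, $k\in\NN$.

\emph{Trade-off problem:} Determine the least radius $k^*(m)$ for which some design with $m$ classes is safe, and the largest number of classes $m^*(k)$ of a design that is safe in $S_k$.

We call $\cU$ \emph{reversible} if $\cU=-\cU$ and $0\notin\cU$. We call a set \emph{balanced} if its convex hull contains the origin.

\begin{example}
\label{run}
Let $\cU=\{-1,1\}^n$ and $m=2^{n-1}$. The state can be kept bounded only if every class is a pair $\{u,-u\}$. Alternating within each pair gives radius at most $2^{n-1}$, and B\'ar\'any's theorem shows that $2^{n-2}$ is necessary.

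Now let $m=2^{n-2}$, with $n$ even. If the controller may flip the signs of the two halves of a vector independently, the same policy on each half gives radius at most $2^{n/2}$. We will see that the optimum is $2^{n/3}$, up to factors polynomial in $n$.
\hfill$\square$
\end{example}

\section{Game Formulation}
\label{games}

It will be useful to let the sets offered by the adversary overlap.

\begin{game}
\label{gm}
Let $\cF$ be a family of nonempty subsets of $\cU$. At each time $t$, Player 1 names $F\in\cF$, Player 2 plays some $u(t)\in F$, and the state moves according to \eqref{dyn}.
\end{game}

A set $\hat S$ is \emph{invariant} if for all $x\in\hat S$ and $F\in\cF$ there is $u\in F$ with $x+u\in\hat S$. The next statement is the standard fixed-point solution of a safety game; see \cite{DR,BOT}.

\begin{proposition}
\label{horizon}
Let $S\subseteq\ZZ^n$ be finite with $0\in S$. The following are equivalent:
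\begin{enumerate}[(i)]
\item Player 2 can keep $x(t)\in S$ for all $t$;
\item Player 2 can keep $x(t)\in S$ for all $t\leq|S|$;
\item there is an invariant set $\hat S$ with $0\in\hat S\subseteq S$.
\end{enumerate}
If they hold, every member of $\cF$ is balanced.
\end{proposition}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Let $Z_t$ consist of the states of $S$ from which Player 2 can remain in $S$ for $t$ more steps. Then $Z_{t+1}\subseteq Z_t$, and
\[
Z_{t+1}=\{x\in S\mid (x+F)\cap Z_t\neq\emptyset\text{ for all }F\in\cF\}.
\]
The sequence is therefore constant from $t=|S|$ on, and $Z_{|S|}$ is invariant. Under (ii) it contains $0$.

If $F$ is not balanced, some linear function is positive on all of $F$. By always naming $F$, Player 1 drives that function of the state to infinity.
\end{proof}

Since $\log|S_k|=O(n\log 2k)$, it is enough to find policies whose radius grows polylogarithmically with the horizon.

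\section{A Necessary Condition for Safety}
\label{necessary}

Suppose that no input of a class decreases a certain linear function. On the face of an invariant set where that function is largest, the controller must answer this class by moving within the face. Every such class therefore takes up room on the boundary of the invariant set, and a small box has little boundary.

Given a linear subspace $W\subseteq\RR^n$, we say that $W$ \emph{exposes} a class $U(d)$ if there is a nonzero $y\in W$ with $\langle y,u\rangle\geq0$ for all $u\in U(d)$.

\begin{theorem}
\label{shadow}
Consider a design that is safe in $S_k$. Let $1\leq g<n$, and let $W$ be a uniformly random subspace of dimension $g+1$. The expected number of classes exposed by $W$ is at most $(16nk)^g$.
\end{theorem}

We use the following facts on intrinsic volumes \cite[Chs.~4--5]{Sch}. For a nonempty face $G$ of a polytope $K$, let $\lin G$ be the linear space parallel to $G$. The normal cone $\mathcal N_G\subseteq(\lin G)^\perp$ consists of all $y$ for which every point of $G$ maximizes $\langle y,\cdot\rangle$ on $K$. Let $\gamma(G)$ be the fraction of the unit sphere of $(\lin G)^\perp$ that lies in $\mathcal N_G$. Then
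\[
\mathsf V_g(K)=\sum_{\dim G=g}\gamma(G)\vol_g(G)
\]
is monotone under inclusion, and $\mathsf V_g([-k,k]^n)=\binom ng(2k)^g$. The use of these angles to count faces of random projections goes back to \cite{AS}. Random planar projections of lattice polytopes are bounded in a similar way in \cite{BC}.

\begin{proof}
Let $\hat S\subseteq S_k$ be a nonempty invariant set, and let $K=\conv\hat S$. From a fixed state, different classes lead to different states, so $m\leq|\hat S|$. If $\dim K\leq g$, the projection onto some $g$ coordinates is injective on $K$. Then $m\leq(2k+1)^g$, and we are done. Assume that $\dim K>g$.

Call a face $G$ \emph{visible} if $\mathcal N_G\cap W\neq\{0\}$. Almost surely, $W\cap(\lin G)^\perp=\{0\}$ for all faces of dimension greater than $g$, including $K$ itself. Hence visible faces have dimension at most $g$, and the orthogonal projection $K'$ of $K$ onto $W$ has dimension $g+1$.

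Every visible face $G$ lies in a visible face of dimension exactly $g$. Indeed, the projection of $G$ lies in a proper face of $K'$, and thus in a facet of $K'$. The preimage of that facet in $K$ is a visible face that contains $G$ and has dimension at least $g$.

Fix, independently of $W$, a triangulation of $K$ with vertex set $\hat S$. It restricts to a triangulation of each face. Let $Y$ be the number of its $g$-simplices that lie in visible faces. A $g$-simplex with integer vertices has volume at least $1/g!$, since the Gram determinant of its edges at a vertex is a positive integer. For a face $G$ of dimension $g$, the space $W\cap(\lin G)^\perp$ is almost surely a line, uniformly distributed in $(\lin G)^\perp$. Thus $G$ is visible with probability at most $2\gamma(G)$, and
\begin{equation}
\label{EY}
\mathbb E\,Y\leq 2\,g!\,\mathsf V_g(K)\leq 2(2nk)^g.
\end{equation}

It remains to compare $Y$ with the number of exposed classes. For every face $G$, fix a vertex $x_G$ of $G$; it belongs to $\hat S$. Suppose that $y\in W$ witnesses that $U(d)$ is exposed, and let $G$ be the visible face of all maximizers of $\langle y,\cdot\rangle$ on $K$. By invariance, there is $u\in U(d)$ with $z=x_G+u\in\hat S$. Since $\langle y,u\rangle\geq0$, we have $z\in G$. Choose a simplex $\Delta\subseteq G$ of the triangulation that has dimension $\dim G$ and has $z$ as a vertex.

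The pair $(\Delta,z)$ determines $G$, which is the smallest face containing $\Delta$. It therefore determines $u=z-x_G$, and hence $d$. Moreover, $\Delta$ is a face of one of the $Y$ simplices counted above. A $g$-simplex has $(g+1)2^g$ pairs consisting of a face and a vertex of that face. So at most $(g+1)2^gY$ classes are exposed. The claim follows from \eqref{EY} and $2(g+1)\leq4^g$.
\end{proof}

\begin{corollary}
\label{count}
For every $\cU$ and all $k,g\in\NN$,
\begin{equation}
\label{mbound}
m^*(k)\leq\frac N{g+2}+(16nk)^g.
\end{equation}
In particular, if $N=sm$ for an integer $s\geq2$, then
\begin{equation}
\label{kbound}
k^*(m)\geq\frac{m^{1/(s-1)}}{48n}.
\end{equation}
\end{corollary}
\begin{proof}
If $g\geq n$, then \eqref{mbound} follows from $m^*(k)\leq|S_k|$. Let $g<n$. At most $N/(g+2)$ classes have more than $g+1$ elements. Every other class is balanced, hence linearly dependent, and so spans a space of dimension at most $g$. Every $W$ of dimension $g+1$ contains a nonzero vector orthogonal to that space. Theorem~\ref{shadow} now gives \eqref{mbound}.

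For $N=sm$ and $g=s-1$, a safe design thus satisfies $m/(s+1)\leq(16nk)^{s-1}$. Since $s+1\leq3^{s-1}$, we obtain \eqref{kbound}.
\end{proof}

\section{Layered Control Policy}
\label{policy}

The alternating policy of Example~\ref{run} may leave one uncancelled input for every class. We now construct a policy that does so for only a few classes at a time. It represents the rest of the state as a combination of inputs with small coefficients.

Fix a collection of pairwise disjoint, inclusion-minimal balanced subsets of $\cU$. We call them \emph{atoms} and denote their union by $V$. By Carath\'eodory's theorem, an atom has at most $n+1$ elements. For each atom $A$, fix weights $\mu_u>0$ with
\[
\sum_{u\in A}\mu_u=1,\qquad\sum_{u\in A}\mu_uu=0.
\]
Fix also parameters $q,H\in\NN$.

\subsection{Reserves}

The following statement is obtained by repeatedly removing a barycentric spanner \cite{AK}.

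\begin{proposition}
\label{reserve}
For every $X\subseteq V$ there are a set $R(X)\subseteq X$ with $|R(X)|\leq nq$ and a linear map $\alpha_X$ from the span of $X\setminus R(X)$ to $\RR^{R(X)}$ such that every $u\in X\setminus R(X)$ satisfies
\[
u=\sum_{v\in R(X)}\alpha_X(u)_v\,v,\qquad\|\alpha_X(u)\|_\infty\leq1/q.
\]
In particular, $\|\alpha_X(u)\|_1\leq n$.
\end{proposition}
\begin{proof}
Repeat the following $q$ times: among the remaining vectors, choose a basis of their span whose parallelepiped has maximal volume, and remove it. The basis is empty if the span is $\{0\}$. Let $R(X)$ be the set of removed vectors. By maximality and Cramer's rule, a vector that is never removed has coordinates in $[-1,1]$ in each of the $q$ bases. Let $\alpha_X$ be the average of the $q$ coordinate maps.
\end{proof}

We fix one choice of $R(X)$ and $\alpha_X$ for every $X$. Any vectors $y_1,\ldots,y_H\in\RR^n$ then define a chain $V=X_H\supseteq\cdots\supseteq X_0$ by
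\begin{equation}
\label{chain}
\begin{split}
R_\ell&=R(X_\ell),\\
X_{\ell-1}&=\{u\in X_\ell\setminus R_\ell\mid|\langle y_\ell,u\rangle|\leq1/4\}.
\end{split}
\end{equation}
Postponing vectors of small margin to a later stage is also a feature of point location algorithms \cite{HKLM}.

We call $R_1\cup\cdots\cup R_H$ the \emph{reserve} of the chain, and let $\cR$ be the set of all possible reserves. Half-spaces have VC dimension $n+1$, so by the Sauer--Shelah lemma they cut out at most $(|V|+1)^{n+1}$ subsets of $V$ \cite{Mat}. Each step of \eqref{chain} uses two half-spaces. Thus
\begin{equation}
\label{few}
|\cR|\leq(|V|+1)^{4nH},\qquad|R|\leq nqH\ \text{ for }R\in\cR.
\end{equation}
We say that a set $R$ \emph{covers} a union of atoms $F$ if $R$ meets every atom in $F$.

\begin{theorem}
\label{layer}
Let every member of $\cF$ be a nonempty union of atoms, and let $\kappa\geq1$. Suppose that for each $R\in\cR$, the union of all members of $\cF$ covered by $R$ has at most $\kappa$ elements. Then Player 2 can ensure that $x(t)\in\rho\conv(V\cup-V)$ for all $t\leq2^H$, where
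\begin{equation}
\label{rho}
\rho=192\,n\kappa H|V|/q+3\kappa.
\end{equation}
\end{theorem}

\subsection{The Policy}

Put $w=96n\kappa/q$ and
\[
\psi(z)=\begin{cases}z^2/(2w),&|z|\leq w,\\|z|-w/2,&|z|>w.\end{cases}
\]
This function is convex, its derivative is $(1/w)$-Lipschitz, and $\psi(z)\geq|z|-w/2$ for all $z$.

The policy stores a \emph{buffer} $c\in\RR^V$. For each \emph{layer} $\ell\in[H]$ it stores coefficients $\lambda^\ell\in\RR^V$, a vector $y_\ell\in\RR^n$, and a counter $\sigma_\ell$. All of these are initially zero. The vectors $y_\ell$ define a chain by \eqref{chain}, and we write $\alpha_\ell=\alpha_{X_\ell}$. Every $u\in V$ is then of exactly one of the following types:
\begin{itemize}
\item \emph{free}, if $u\in X_0$;
\item \emph{reserved}, if $u\in R_\ell$ for some $\ell$;
\item \emph{positive at $\ell$}, if $u\in X_\ell\setminus R_\ell$ and $\langle y_\ell,u\rangle>1/4$;
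\item \emph{negative at $\ell$}, if $u\in X_\ell\setminus R_\ell$ and $\langle y_\ell,u\rangle<-1/4$.
\end{itemize}

Let $u\in X_\ell\setminus R_\ell$ and $\beta\in\RR$. To \emph{deposit} $\beta u$ in layer $\ell$ means to add $\beta\alpha_\ell(u)$ to the coordinates of $\lambda^\ell$ indexed by $R_\ell$, and to add the \emph{mass} $|\beta|$ to $\sigma_\ell$. The current \emph{price} of $u$ in this layer is
\[
\pi_\ell(u)=\sum_{v\in R_\ell}\alpha_\ell(u)_v\,\psi'(\lambda^\ell_v).
\]
The price is linear in $u$. Finally, the \emph{height} of an atom is the largest $\ell$ such that the atom meets $R_\ell$, or $0$ if there is none.

\begin{algorithm}
\label{alg}
When Player 1 names $F$, repeatedly perform the first applicable step below, until an input has been played.
\begin{enumerate}[1.]
\item \emph{Refresh.} If $\sigma_\ell\geq8\kappa$ for some $\ell$, take the largest such $\ell$. For every $u\in X_{\ell-1}$, deposit $c_uu$ in layer $\ell$ and set $c_u=0$. Then, for $i=\ell,\ell-1,\ldots,1$ in turn, set $\sigma_i=0$, choose $y_i$ with $\langle y_i,u\rangle=\pi_i(u)$ on $X_i\setminus R_i$, and recompute $X_{i-1}$.
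\item \emph{Overflow.} If $|\lambda^\ell_v|>w$ for some $\ell<H$ and $v\in R_\ell$, take such a pair with $\ell$ largest. Let $\beta$ have the sign of $\lambda^\ell_v$ and absolute value $\min(1,|\lambda_v^\ell|-w)$. Subtract $\beta$ from $\lambda^\ell_v$ and deposit $\beta v$ in layer $\ell+1$.
\item \emph{Response.} Take an atom $A\subseteq F$ of least height.
\begin{enumerate}[(a)]
\item If some $u\in A$ is free or negative, play it. Deposit $u$ in layer $1$ if it is free, and in layer $\ell$ if it is negative at $\ell$.
\item Otherwise, if some reserved $u\in A$ has $c_u<1$, play it and add $1$ to $c_u$.
\item Otherwise, play nothing. Subtract $\mu_u$ from $c_u$ for each reserved $u\in A$. For each $u\in A$ that is positive at some $\ell$, deposit $-\mu_uu$ in layer $\ell$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The idea is that each layer passes upward at most half of the mass that reaches it from below. Over $2^H$ rounds, only a constant mass reaches the top layer in this way.

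\subsection{Proof of Theorem \ref{layer}}

\begin{proof}
We view the steps performed during the first $2^H$ rounds as one sequence. The estimates below hold after every step, and we use them at the end to show that the sequence is finite.

\emph{Representation.} All deposits are well defined, since $R_\ell\subseteq X_\ell$ and $X_{\ell-1}\subseteq X_\ell\setminus R_\ell$. Every step preserves $0\leq c_u\leq2$ and the identity
\begin{equation}
\label{rep}
x=\sum_{\ell=1}^H\sum_{v\in V}\lambda^\ell_vv+\sum_{v\in V}c_vv
\end{equation}
for the current state $x$. For step 3(c), this uses $\sum_{u\in A}\mu_uu=0$ and the fact that each $u\in A$ is either positive, or reserved with $c_u\geq1$.

\emph{The buffer.} We claim that whenever $c_u>0$, there is $\ell$ such that $u\in R_\ell$ and $u$ belongs to a member of $\cF$ covered by $R_\ell\cup\cdots\cup R_H$.

This holds when step 3(b) increases $c_u$, because the height of $A$ is at least $\ell$ and no atom of $F$ has smaller height. Only a refresh changes the chain. A refresh at a layer $\ell'\leq\ell$ leaves $R_\ell,\ldots,R_H$ unchanged. A refresh at $\ell'>\ell$ sets $c_u=0$, since $u\in X_\ell\subseteq X_{\ell'-1}$. This proves the claim. By the hypothesis of the theorem,
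\begin{equation}
\label{buffer}
\|c\|_1\leq2\kappa.
\end{equation}

\emph{Prices.} Steps 2 and 3 begin with all counters below $8\kappa$ and deposit total mass at most $1$. A refresh deposits mass at most $2\kappa$ and leaves all counters below $8\kappa$. Hence every refresh at layer $\ell$ directly follows a step 2 or 3 that deposited in layer $\ell$, and no counter ever exceeds $11\kappa$.

Initially, and whenever $\sigma_\ell$ is reset, we have $\pi_\ell(u)=\langle y_\ell,u\rangle$. The set $X_\ell$ and the vector $y_\ell$ change only in a refresh that resets $\sigma_\ell$. Between resets, deposits change each $\lambda^\ell_v$ by a total of at most $11\kappa/q$, while an overflow out of layer $\ell$ does not change $\psi'(\lambda_v^\ell)$. Therefore, after every deposit in layer $\ell$, all $u\in X_\ell\setminus R_\ell$ satisfy
\begin{equation}
\label{drift}
|\pi_\ell(u)-\langle y_\ell,u\rangle|\leq\frac{11n\kappa}{qw}<\frac18.
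\end{equation}

\emph{Layers below the top.} Let $\ell<H$. Just before step 2 or 3 deposits in layer $\ell$, we have $|\lambda^\ell_v|\leq w$ for all $v\in R_\ell$. This follows from the order of the steps and the choice of the largest layer in step 2. That step and the refresh that may follow it deposit mass at most $1+2\kappa$ in layer $\ell$, using the same set $R_\ell$. Nothing else increases $|\lambda^\ell_v|$. Thus
\begin{equation}
\label{low}
\|\lambda^\ell\|_\infty\leq w+(1+2\kappa)/q\leq2w\qquad(\ell<H).
\end{equation}

\emph{Halving.} Define the energy $E_\ell=\sum_v\psi(\lambda^\ell_v)\geq0$. Split the total mass deposited so far in layer $\ell$ into three parts:
\begin{itemize}
\item $I_\ell$, from free inputs if $\ell=1$ and from overflows if $\ell>1$;
\item $J_\ell$, from refreshes;
\item $\Gamma_\ell$, from negative inputs in step 3(a) and positive inputs in step 3(c).
\end{itemize}
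Put $I_{H+1}=0$. Each refresh at layer $\ell$ contributes at most $2\kappa$ to $J_\ell$. It is preceded, since the last reset of $\sigma_\ell$, by mass at least $8\kappa$ of the other two kinds. Hence $J_\ell\leq(I_\ell+\Gamma_\ell)/4$.

By convexity, a deposit of $\beta u$ changes $E_\ell$ by at most $\beta\pi_\ell(u)$, with the price evaluated after the deposit. Deposits counted in $I_\ell$ or $J_\ell$ have $u\in X_{\ell-1}$. By \eqref{chain} and \eqref{drift}, they raise $E_\ell$ by at most $3/8$ per unit of mass. Deposits counted in $\Gamma_\ell$ have $\beta\langle y_\ell,u\rangle<-|\beta|/4$, so they lower $E_\ell$ by at least $1/8$ per unit of mass. An overflow out of layer $\ell$ lowers $E_\ell$ by exactly its mass. Altogether,
\begin{equation}
\label{half}
E_\ell+I_{\ell+1}\leq\tfrac38(I_\ell+J_\ell)-\tfrac18\Gamma_\ell\leq\tfrac12I_\ell-\tfrac1{32}\Gamma_\ell.
\end{equation}
Since $I_1\leq2^H$, it follows that $I_H\leq2$ and $E_H\leq1$. Consequently,
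\begin{equation}
\label{top}
\|\lambda^H\|_1\leq1+w|V|/2.
\end{equation}

\emph{Termination.} By \eqref{half}, $I_\ell\leq2^H$ and $\Gamma_\ell\leq16\cdot2^H$ for all $\ell$. Thus there are finitely many refreshes. Step 3(c) increases $\sum_\ell\Gamma_\ell-\|c\|_1$ by exactly $1$. This quantity is bounded above, and it decreases only in step 3(b), by $1$, at most $2^H$ times. So step 3 is performed finitely often. A layer that receives finitely many deposits overflows finitely often. By induction on $\ell$, step 2 is also performed finitely often. Every round therefore ends with an input being played.

By \eqref{buffer}, \eqref{low}, and \eqref{top}, the absolute values of the coefficients in \eqref{rep} sum to at most $2wH|V|+3\kappa=\rho$.
\end{proof}

\section{Resilient Design and Its Optimality}
\label{design}

The family $\cR$ does not depend on how atoms are grouped into classes. A random grouping therefore has few covered classes for all reserves at once. This gives our main theorem. In what follows, $C_0$ is a sufficiently large constant and
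\[
P=C_0\,n^8\log^6(2nBN).
\]
As $N\leq(3B)^n$, the factor $P$ is bounded by a polynomial in $n$ and $\log B$.

\begin{theorem}
\label{suff}
Let $j,m\in\NN$. Suppose that $\cU$ contains $jm$ pairwise disjoint balanced sets, as is the case whenever a design with $jm$ classes is safe in some finite set. Then some design with $m$ classes is safe in
\[
Pm^{1/j}\conv(\cU\cup-\cU).
\]
In particular, $k^*(m)\leq PBm^{1/j}$. If $\cU$ is reversible and $N=2jm$, all classes can be taken to have $2j$ elements.
\end{theorem}
\begin{proof}
Let $L=\log(2nBN)$. Since $m^{1/\lceil L\rceil}\leq2$, we may assume that $j\leq\lceil L\rceil$, at the cost of a factor $2$. Choose $jm$ disjoint atoms. In the reversible case, let them be pairs $\{u,-u\}$. For a constant $C_1\geq1$ to be chosen, set
\begin{gather*}
H=\lceil C_1nL\rceil,\qquad q=\left\lceil m^{1-1/j}/(nH)\right\rceil,\\
D=\lceil4nH\log(|V|+1)\rceil+2.
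\end{gather*}
By \eqref{few}, $D!\geq2^{D-1}>|\cR|$.

Distribute the atoms uniformly at random into $m$ labeled groups of $j$ atoms each, and let $\cF$ consist of the unions of the groups. We claim that, with positive probability, no $R\in\cR$ covers more than $D$ members of $\cF$.

If $q=1$, this holds because the members are disjoint and $|R|\leq nH\leq D$. If $q\geq2$, then $m^{1-1/j}>nH$, so $j\geq2$ and
\[
|R|\leq nqH\leq2m^{1-1/j}\leq jm\cdot m^{-1/j}.
\]
Thus $R$ meets at most a fraction $m^{-1/j}$ of the atoms. Any $D$ specified groups together form a uniformly random set of $jD$ atoms. They are all covered by $R$ with probability at most $(m^{-1/j})^{jD}=m^{-D}$. The probability that some reserve covers $D$ groups is at most
\[
|\cR|\binom mDm^{-D}\leq\frac{|\cR|}{D!}<1,
\]
which proves the claim.

Fix such a grouping and apply Theorem~\ref{layer} with $\kappa=Dj(n+1)=O(n^2HL^2)$. We have
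\[
|V|/q\leq(n+1)jm/q=O(n^2HL\,m^{1/j}).
\]
So \eqref{rho} gives $\rho=O(n^5H^3L^3m^{1/j})$, with an implied constant independent of $C_1$.

Let $S=\ZZ^n\cap\rho\conv(V\cup-V)$. Then
\[
\log|S|\leq n\log(3\rho B)=O\big(n(L+\log C_1)\big),
\]
which is at most $H$ if $C_1$ is large enough. Player 2 can thus remain in $S$ for $|S|$ steps, and by Proposition~\ref{horizon} can remain there forever. With $C_1$ fixed, $\rho=O(n^8L^6m^{1/j})$.

Finally, distribute the unused inputs among the classes, evenly if $\cU$ is reversible and $N=2jm$. Enlarging a class preserves safety.
\end{proof}

\begin{remark}
Theorem~\ref{suff} also gives an approximate answer for arbitrary $\cU$ and any bounded convex safe set $Q=-Q$. Let $\tau$ be the largest number of disjoint balanced subsets of $\cU\cap2Q$. A policy that stays in $Q$ uses only inputs from $2Q$, so a design safe in $Q$ has at most $\tau$ classes. Conversely, if $\tau\geq2$, apply the theorem to $\cU\cap2Q$ with $j=\lceil\log\tau\rceil$. This gives a design with $\lfloor\tau/\lceil\log\tau\rceil\rfloor$ classes that is safe in $4PQ$.
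\end{remark}

For reversible systems, the upper and lower bounds determine $m^*(k)$ up to a constant factor.

\begin{theorem}
\label{law}
There is a constant $C$ such that, for every reversible $\cU$ and every integer $k$ with $(2nB)^C\leq k\leq N$,
\[
\frac1{12}\cdot\frac{N\log k}{\log N}\leq m^*(k)\leq5\cdot\frac{N\log k}{\log N}.
\]
\end{theorem}
\begin{proof}
Choose $C$ so that the assumption implies $PB\leq\sqrt k$ and $16n\leq k$.

Let $j=\lceil2\log N/\log k\rceil\leq3\log N/\log k$ and $m=\lfloor N/(2j)\rfloor$. Since $N\geq k\geq16$, we have $N\geq2j$, and so $m\geq N/(4j)$. The set $\cU$ consists of $N/2\geq jm$ balanced pairs, and $PBm^{1/j}\leq k$. Theorem~\ref{suff} gives the lower bound.

For the upper bound, let $g=\lfloor\log N/(4\log k)\rfloor$. If $g=0$, the bound follows from $m^*(k)\leq N$. Otherwise $(16nk)^g\leq k^{2g}\leq\sqrt N$, and \eqref{mbound} gives
\[
m^*(k)\leq\frac{4N\log k}{\log N}+\sqrt N\leq\frac{5N\log k}{\log N}.
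\]
\end{proof}

In terms of the radius, every reversible system with $N=2jm$ satisfies
\begin{equation}
\label{both}
\frac{m^{1/(2j-1)}}{48n}\leq k^*(m)\leq PBm^{1/j}.
\end{equation}
The gap between the exponents reflects a real difference between input sets. Theorem~\ref{cube} below attains the smaller exponent when $j$ is a power of two. Nearly orthogonal inputs attain the larger one.

\begin{proposition}
\label{tight}
Let $j,m\in\NN$ and $n=\lceil64j^2\ln(2jm)\rceil$. There is a reversible $\cU\subseteq\{-1,1\}^n$ with $N=2jm$ and $k^*(m)\geq m^{1/j}/(512n)$.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, two independent uniform sign vectors have $|\langle v,v'\rangle|>n/(4j)$ with probability at most $2(2jm)^{-2}$. Hence there are $jm$ sign vectors whose pairwise inner products are at most $n/(4j)$ in absolute value. Let $\cU$ consist of them and their negatives.

Consider a design with $m$ classes that is safe in $S_k$. At least $m-N/(2j+2)=m/(j+1)$ classes have at most $2j+1$ elements. We show that a random subspace $W$ of dimension $j+1$ exposes each such class with probability at least $4^{-(j+1)}$.

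The class contains at most $j$ pairs $\{v,-v\}$. Delete one element from each, and call the remaining set $Z$. If $|Z|\leq j$, the class is always exposed. Otherwise, choose $Z_0\subseteq Z$ of size $j$ containing the remaining element of every pair. By Gershgorin's theorem, the Gram matrix of $Z/\sqrt n$ has its eigenvalues in $[1/2,3/2]$.

Almost surely, $W\cap Z_0^\perp$ is a line. It is distributed as the span of a standard Gaussian vector $y$ in $Z_0^\perp$. The vector $(\langle y,v\rangle/\sqrt n)_{v\in Z\setminus Z_0}$ is centered Gaussian, of some dimension $a\leq j+1$. Its covariance is a Schur complement of the Gram matrix, so its eigenvalues also lie in $[1/2,3/2]$. Its density is therefore at least $3^{-a/2}$ times the centered Gaussian density with covariance $I/2$. Thus all its entries are nonnegative with probability at least $(2\sqrt3)^{-a}\geq4^{-(j+1)}$. In that event the class is exposed.

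Theorem~\ref{shadow} with $g=j$ gives
\[
m\leq(j+1)4^{j+1}(16nk)^j\leq(512nk)^j.
\]
\end{proof}

For fixed $j$, both $n$ and $P$ in this construction are polylogarithmic in $m$. Hence $k^*(m)=m^{1/j+o(1)}$ as $m\to\infty$, and the exponent in Theorem~\ref{suff} is optimal.

\section{Examples}
\label{examples}

\subsection{Vehicle with Unknown Damage}

Consider a reversible vehicle with $p$ binary actuators and $N=2^p$ inputs. The designer chooses a \emph{wiring}, that is, a bijection from $\{0,1\}^p$ to $\cU$. At every time the adversary sets $p-r$ actuators, after which the controller sets the remaining $r$. In \cite{BOT} the lost actuators are known at the design stage. We can also treat the case in which they are unknown and change over time.

\begin{theorem}
\label{vehicle}
Let $\cU$ be reversible, $N=2^p$, and $1\leq r\leq p$.
\begin{enumerate}[(i)]
\item If the $r$ retained actuators are fixed in advance, the least radius achievable by a wiring lies between $2^{p/(2^r-1)}/(96n)$ and $PB\,2^{p/2^{r-1}}$.
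\item There is a constant $C$ with the following property. If $2^r\geq Cn\log(2nB)$, some wiring achieves radius at most $Cn^4B\log^2(2nB)$, even if the adversary chooses the $r$ retained actuators anew at every time.
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), a wiring amounts to a design with $m=2^{p-r}$ classes of size $2^r$. The claim follows from \eqref{both} with $j=2^{r-1}$, the last assertion of Theorem~\ref{suff}, and $r\leq2^r-1$.

For (ii), let $H=\lceil C_2n\log(2nB)\rceil$ and $k=1539n^2H^2B$, where $C_2$ is large enough that $|S_k|\leq2^H$. Take the pairs $\{u,-u\}$ as atoms, and let $\cF$ consist of all unions of more than $N/4$ pairs.

Player 2 can remain in $S_k$ for $2^H$ steps. Indeed, if $N<4nH$, it suffices to alternate within each pair. Otherwise, let $q=\lfloor N/(4nH)\rfloor\geq N/(8nH)$. A reserve has at most $N/4$ elements and so covers no member of $\cF$. Theorem~\ref{layer} with $\kappa=1$ gives $\rho\leq1539n^2H^2$.

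Proposition~\ref{horizon} now provides an invariant set with $0\in\hat S\subseteq S_k$. For each $x\in\hat S$, at most $N/4$ of the $N/2$ pairs have both $x+u$ and $x-u$ outside $\hat S$. Hence
\begin{equation}
\label{degree}
|\{u\in\cU\mid x+u\in\hat S\}|\geq N/4\quad\text{for all }x\in\hat S.
\end{equation}

We finish with a union bound, as in \cite{BOT}. Choose the wiring uniformly at random. The adversary has at most $3^p$ moves, and $p\leq H$ because $\cU\subseteq S_k$. Each move leaves a uniformly random set of $2^r$ inputs. The probability that, for some move and some $x\in\hat S$, none of these inputs leads into $\hat S$ is at most $3^H2^H(3/4)^{2^r}$. This is less than $1$ if $2^r\geq7H$.
\end{proof}

Suppose that $p\geq n$ and that $B$ is polynomial in $n$. A polynomial radius then requires $r\geq\log n-\log\log n-O(1)$, even if the damage is known. With a suitable wiring, any $\log n+\log\log n+O(1)$ retained actuators suffice. Here the $O(1)$ terms depend on the polynomials involved.

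\begin{remark}
By \eqref{degree}, every reversible system meets the necessary degree condition of \cite{BOT} for $m=N/4$ in a box of radius polynomial in $n$ and $B$. By \eqref{kbound}, when $4$ divides $N$, a safe design needs radius at least $(N/4)^{1/3}/(48n)$. For $\cU=\{-1,1\}^n$, this is exponential in $n$.
\end{remark}

\subsection{Coding with Few Redundant Bits}

We return to Example~\ref{run}, which is the communication model of \cite{BOT}. The inputs $\cU=\{-1,1\}^n$ are codewords, and a class consists of the codewords for one message. The state is the running digital sum, taken separately in each coordinate. Since the classes are disjoint, each codeword can be decoded without knowledge of the state. A code with $m=2^{n-r}$ messages has $r$ redundant bits.

It is shown in \cite{BOT} that, for large $n$, radius $2$ is achievable when two thirds of the bits are redundant. We determine the opposite end of the trade-off. Using each redundant bit to flip its own block of coordinates gives radius about $2^{n/r}$. The optimum is far smaller.

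\begin{theorem}
\label{cube}
Let $\cU=\{-1,1\}^n$, and let $r\in\NN$ satisfy $b=2^r-1\leq n$. Then
\[
\frac{2^{n/b}}{96n}\leq k^*(2^{n-r})\leq Cn^2\log(2n)\,2^{n/b}.
\]
\end{theorem}

The design is explicit: its classes are the cosets of a simplex code with repeated coordinates. Selecting among several representations of a message is the principle of multimode line codes \cite{IP}. The analysis uses the hyperbolic cosine potential of \cite{Spe}.

\begin{proof}
The lower bound follows from \eqref{kbound} with $s=2^r$, since $r\leq b$.

For the upper bound, split the coordinates into $b$ nonempty blocks of size at most $\lceil n/b\rceil$, indexed by the nonzero $\xi\in\mathbb F_2^r$. Let $z\in\mathbb F_2^r$ act on $\cU$ by multiplying block $\xi$ by $(-1)^{\xi\cdot z}$. The action is free, and its $2^{n-r}$ orbits are the classes.

Let $\mathcal D$ be the set of vectors with entries $\pm1$ on one block and $0$ elsewhere. For each class, fix a representative $\sum_\xi a_\xi$, where $a_\xi\in\mathcal D$ is supported on block $\xi$. We maintain integers $\lambda_a$, initially zero, with $x=\sum_{a\in\mathcal D}\lambda_aa$. Playing the member of the class indexed by $z$ adds $(-1)^{\xi\cdot z}$ to $\lambda_{a_\xi}$ for every $\xi$. Put
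\[
\Phi=\sum_{a\in\mathcal D}\big(\cosh(\lambda_a/b)-1\big).
\]
Adding $\varepsilon=\pm1$ to a coefficient $\lambda$ changes $\Phi$ by
\[
\varepsilon\sinh\tfrac1b\,\sinh\tfrac\lambda b+\big(\cosh\tfrac1b-1\big)\cosh\tfrac\lambda b.
\]

When a class is named, let $\xi^*$ maximize $|\lambda_{a_\xi}|$, and let $\theta=|\lambda_{a_{\xi^*}}|/b$. Choose $z$ uniformly at random subject to $(-1)^{\xi^*\cdot z}$ being opposite in sign to $\lambda_{a_{\xi^*}}$, with either sign prescribed if this coefficient is zero. Distinct nonzero vectors of $\mathbb F_2^r$ are pairwise linearly independent, so every other block receives a uniform sign. Since $\sinh(1/b)\geq1/b$ and $\cosh(1/b)-1\leq1/b^2$, the expected change of $\Phi$ is at most
\[
-\frac{\sinh\theta}b+b\cdot\frac{\cosh\theta}{b^2}=\frac{e^{-\theta}}b\leq1.
\]
The encoder that always minimizes $\Phi$ therefore has $\Phi\leq t$ at time $t$, and so $|\lambda_a|\leq b\ln(2t+2)$ for all $a$.

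Each coordinate is in the support of at most $2^{n/b+1}$ elements of $\mathcal D$. For $t\leq|S_k|$ we have $2t+2\leq(12k)^n$, and hence
\[
\|x(t)\|_\infty\leq2^{n/b+1}\,bn\ln(12k).
\]
Take $k=\lceil C_3n^2\log(2n)2^{n/b}\rceil$. Then $b\ln(12k)=O(n\log(2n)+n\log C_3)$, so the right side is at most $k$ for large enough $C_3$. Proposition~\ref{horizon} completes the proof.
\end{proof}

Up to polynomial factors, one, two, three, and four redundant bits thus give optimal radii $2^n$, $2^{n/3}$, $2^{n/7}$, and $2^{n/15}$.

\section{Conclusion and Future Work}

We have shown that, for driftless integer systems, allotting $j$ balanced sets to each of $m$ classes allows a radius of $m^{1/j}$ times a polynomial in $n$ and $B$, and that this exponent is optimal. Together with a lower bound valid for all designs, this determines within a constant factor how much authority a reversible system can lose, for all boxes with radius between a fixed polynomial in $nB$ and $N$.

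Several questions remain. We have not optimized the polynomial factors, and Theorem~\ref{law} does not cover radii below them. We do not know which property of a reversible input set fixes its exponent within the range in \eqref{both}. Our finite-horizon policies are explicit, but the infinite-horizon policies come from solving the safety game, whose state space is exponential in $n$. A compact description of them would be useful. Finally, it is open whether a similar trade-off holds for systems with drift.

\end{document}
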